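# Trimmed Sample Eigenvalues under Uniformly Square-Integrable Marginals: A Variational Formula and General Gap Conditions for Rank Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for the number of factors are governed by gap conditions on the limits of the leading sample eigenvalues. These conditions were derived for linear transforms of independent variables with finite fourth moments. This article treats all i.i.d. samples whose standardized one-dimensional marginals are uniformly square integrable, with no restriction on the dimension, the covariance matrix or the dependence between variables. For fixed $j$, we consider the smallest value to which the $j$th sample eigenvalue can be reduced by deleting a fraction $\epsilon$ of the observations. We show that, as $n\to\infty$ and then $\epsilon\to0$, this value is described by a matrix variational formula. The upper bound comes from a dimension-free inequality with explicit constants.

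When the formula has a limit, a polynomial-time reweighting of the data attains it. For $p/n\to c$, a fixed rank and bounded noise eigenvalues, this gives gap conditions for AIC, BIC and the six Bai–Ng criteria computed from slightly reweighted data. The conditions are sharp apart from boundary cases. The classical limits are a special case, and in general the limits are not determined by the covariance matrix.

## 1. Introduction

### 1.1. Background

In a factor model, an observation $x_i\in\mathbb R^p$ is the sum of a low-dimensional signal and noise:
$$x_i=\mu+Bf_i+e_i,\qquad i\in\{1,\dots,n\}.$$
The number of factors is usually inferred from the leading eigenvalues of the sample covariance matrix. For $p$ proportional to $n$, consistency conditions were obtained for AIC and BIC by Bai, Choi and Fujikoshi [3], and for GIC by Hung, Huang and Ing [4]. Morimoto, Hung and Huang [1] added the criteria of Bai and Ng [2] and expressed all these conditions as one pair of *gap conditions*.

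This theory assumes that $x_i$ is a linear transform of independent variables with finite fourth moments. The assumption excludes very heavy tails, and it also excludes common forms of dependence such as shared volatility. Without fourth moments, the largest eigenvalue of pure noise is unbounded [6]. The simulations in [1] show AIC and GIC deteriorating under heavy tails even when fourth moments exist.

Results on extreme eigenvalues beyond this model fall roughly into three groups.

1. **Concentration of quadratic forms.** Weak concentration gives the Marchenko–Pastur law [7]. Stronger forms give the classical spectral edge [8] and local laws [9]. The first-order limits remain those of Gaussian data.
2. **Bounds up to constants.** Moment conditions on marginals give the order of the largest eigenvalue [10]. For independent entries with finite variance, removing a small submatrix restores the correct order, with a constant that grows as the submatrix shrinks [11]. Gap conditions for weak factors require the exact constant.
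3. **Inequalities from free probability.** These have sharp leading terms [12, 13]. For general sums they require small summands, whereas $\|x_ix_i^\top\|/n$ is of order one when $p\asymp n$.

Robust procedures also exist for particular models, including rank-one signals in independent heavy-tailed noise [14] and elliptical factor models [15].

### 1.2. Purpose and contributions

We ask what the leading sample eigenvalues are when no model is imposed on the dependence between variables. A few observations can move these eigenvalues arbitrarily, so we allow a small fraction to be deleted. Our only distributional assumption is condition (U) below, the uniform square integrability of standardized one-dimensional marginals. The contributions are as follows.

- **A dimension-free inequality.** Theorem 1 bounds a trimmed sum of i.i.d. rank-one matrices by an explicit deterministic matrix. The number of deletions is controlled by the fourth moment of one inner product.
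- **A variational formula.** Theorem 2, the main result, shows that under (U) the best such bound is asymptotically exact for each eigenvalue of fixed index. It is uniform in the dimension and the covariance matrix. We know of no earlier result that identifies these eigenvalues under a condition on one-dimensional marginals alone.
- **General gap conditions.** Theorem 3 gives gap conditions for eight criteria computed from reweighted data. It assumes (U), proportional growth, a fixed rank, and existence of the relevant limits with the noise limit bounded.

Several ingredients are borrowed. The formula is a rank-one analogue of Lehner's formula for the norm of a free operator [16]. The upper bound uses the barrier method of [17], which was randomized in [18]; matrix-valued barriers appear in [19]. The small extra shift in our barrier plays the role of the regularity shift in [8]. The reweighting is a variant of filtering in robust statistics [20]. The lower bound starts from standard leave-one-out identities [21].

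### 1.3. Organization

Section 2 reviews the classical limits and defines their replacements. Section 3 describes the estimators, and Section 4 states the main results. Section 5 evaluates the formula in examples, and Section 6 concludes. The proofs are in Appendix A.

### 1.4. Terms and notations

The observations $x_1,\dots,x_n$ are i.i.d. copies of $x\in\mathbb R^p$. Both $p$ and the law of $x$ may depend on $n$. The mean is $\mu$, and the covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$, $F^A$ for its empirical spectral distribution, $\|A\|$ for its operator norm, and $\preceq$ for the Loewner order.

For weights $w\in[0,1]^n$ with weighted mean $\bar x_w$, put
$$S_w=\frac1n\sum_iw_i(x_i-\bar x_w)(x_i-\bar x_w)^\top,$$
with $S_0=0$. Since $v^\top S_wv=\min_an^{-1}\sum_iw_i(v^\top x_i-a)^2$, this matrix is increasing in $w$. We write $S_{-J}$ when $w$ is the indicator of the complement of $J$, and $S$ when $J$ is empty.

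## 2. Random matrix background and the concept of rank

### 2.1. Review of the classical limits

The assumptions of [1] are the following.

- **(C1)** $x=\mu+\Sigma^{1/2}z$, where $z$ has i.i.d. standardized entries with finite fourth moment.
- **(C2)** $p/n\to c\in(0,\infty)$.
- **(C3)** $F^\Sigma\to H$ weakly, where $H$ has compact support.

Let $\bar\lambda>0$ be the right endpoint of this support and $\mu_H$ the mean of $H$. Put
$$\psi(\lambda)=\lambda\Big\{1+c\int\frac{s}{\lambda-s}\,dH(s)\Big\},\qquad b=\inf_{\lambda>\bar\lambda}\psi(\lambda).$$
In a model with finitely many spikes, a spike $\lambda_j>\bar\lambda$ with $\psi'(\lambda_j)>0$ produces a sample eigenvalue near $\psi(\lambda_j)$. The other leading sample eigenvalues tend to $b$ [5]. The rank $r_0$ of [1] counts the spikes of the first kind.

### 2.2. Trimmed eigenvalues and their population counterparts

We replace (C1) by the following condition.

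- **(U)** The vector $x$ has finite second moments. There is a nonincreasing function $\tau$, independent of $n$, with $\tau(L)\to0$ as $L\to\infty$, such that $E[h^2\mathbf 1\{|h|>L\}]\le\tau(L)$ for every affine function $h=h(x)$ with $Eh^2\le1$.

Up to a change of $\tau$, it suffices to check centered $h$. Thus (U) holds if $E|v^\top(x-\mu)|^{2+\gamma}\le K(v^\top\Sigma v)^{1+\gamma/2}$ for all $v$, with fixed $\gamma,K>0$. It also holds under (C1) for a fixed entry distribution with only finite variance [8, Proposition 1.4].

Put $\chi(t)=\inf_L\{L^2t+\tau(L)\}$, which tends to $0$ as $t\to0$. For every affine $h$ and every event $\mathcal B$, condition (U) gives
$$E[h^2\mathbf 1_{\mathcal B}]\le\chi(P(\mathcal B))\,Eh^2. \tag{1}$$

The *trimmed sample eigenvalues* are
$$\widehat\lambda_j(\epsilon)=\min_{|J|\le\epsilon n}\lambda_j(S_{-J}).$$
To define their population counterparts, take $m\in\mathbb R^p$, a matrix $G\succ0$, and a set $\mathcal A\subset\mathbb R^p$ on which $(x-m)^\top G(x-m)<n$. Whenever the expectation is finite, put
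$$\Psi(m,G,\mathcal A)=G^{-1}+E\left[\frac{(x-m)(x-m)^\top}{1-(x-m)^\top G(x-m)/n}\,\mathbf 1\{x\in\mathcal A\}\right].$$
This matrix takes the place of the scalar function $\psi$. For $0<\epsilon<1$, define
$$\Lambda_j(\epsilon)=\inf\big\{\lambda_j(\Psi(m,G,\mathcal A)):\ P(x\in\mathcal A)\ge1-\epsilon\big\}. \tag{2}$$
This quantity is finite, as a bounded $\mathcal A$ and a small $G$ show. It is nonincreasing in $\epsilon$, and (1) gives
$$\Lambda_j(\epsilon)\ge(1-\chi(\epsilon))\lambda_j. \tag{3}$$

### 2.3. Definition of rank

Let $\theta=\theta_n$ be a positive deterministic sequence. We write $X\approx\theta$ if, for each small $\epsilon>0$,
$$\limsup_{n\to\infty}|X_n(\epsilon)/\theta_n-1|\le e(\epsilon)\quad\text{a.s.},$$
where $e$ is deterministic and $e(\epsilon)\to0$ as $\epsilon\to0$. If $\Lambda_j\approx\theta_j$, we call $\theta_j$ the $j$th *stable eigenvalue*. It may diverge with $n$.

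Suppose that the stable eigenvalues exist. The *stable rank* is the integer $r$, if there is one, for which $\liminf\theta_r/\theta_{r+1}>1$ and $\theta_j/\theta_{r+1}\to1$ for every fixed $j>r$. The first requirement is omitted when $r=0$.

## 3. Information criterion-based estimators

### 3.1. Reweighting the observations

Computing $\widehat\lambda_j(\epsilon)$ directly requires a search over subsets. The following procedure avoids this search. Fix $\epsilon\in(0,1/2]$ and start from $w=(1,\dots,1)$.

1. Compute the positive eigenvalues $s_1\ge s_2\ge\cdots$ of $S_w$ and orthonormal eigenvectors $v_l$. Put
$$h_{il}=\frac{w_i\{v_l^\top(x_i-\bar x_w)\}^2}{ns_l},\qquad h_i=\sum_l\frac{h_{il}}{l(l+1)}.$$
2. Replace $w$ by $w-th$, with the largest $t$ that keeps $w\ge0$ and $\sum_i(1-w_i)\le\epsilon n$.
3. Repeat until $\sum_i(1-w_i)=\epsilon n$ or $S_w=0$.

Every round except possibly the last sets a new weight to zero. Hence there are at most $\epsilon n+1$ rounds. We denote the eigenvalues of the final $S_w$ by $\widetilde\lambda_j=\widetilde\lambda_j(\epsilon)$.

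### 3.2. AIC, BIC and Bai and Ng's criteria

Let $V_k=p^{-1}\sum_{l>k}\widetilde\lambda_l$ and $\widetilde\sigma_k^2=pV_k/(p-k)$. The estimator $\widetilde r$ minimizes one of the following over $0\le k\le q$:
$$\text{AIC, BIC:}\quad\sum_{l\le k}\ln\widetilde\lambda_l+(p-k)\ln\widetilde\sigma_k^2+\frac{a_nd_k}{n},$$
$$\text{PC:}\quad V_k+\frac{k\kappa\widetilde\sigma_q^2}{p},\qquad\qquad\text{IC:}\quad\ln V_k+\frac{k\kappa}{p}.$$
Here $a_n=2$ for AIC and $a_n=\ln n$ for BIC. The parameter count $d_k$ of the spiked model satisfies $d_k-d_{k-1}=p+O(k)$. The three versions of PC and IC use, respectively,
$$\kappa=\Big(1+\frac pn\Big)\ln\frac{np}{n+p},\qquad\Big(1+\frac pn\Big)\ln(n\wedge p),\qquad\frac{p\ln(n\wedge p)}{n\wedge p}.$$
For AIC and BIC, define $\kappa>1$ by $g(\kappa)=a_nc$, where $g(u)=u-1-\ln u$.

## 4. Main results: a variational formula and general gap conditions

The first theorem does not require (U).

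**Theorem 1 (Dimension-free upper bound).** *Let $y_1,\dots,y_n$ be i.i.d. random vectors, $n\ge2$, and let $G\succ0$ satisfy $y_1^\top Gy_1<n$ a.s. Suppose that*
$$\Psi=G^{-1}+E\frac{y_1y_1^\top}{1-y_1^\top Gy_1/n}$$
*is finite, and put $\omega=n^{-3}E(y_1^\top\Psi^{-1}y_2)^4$. For every $\delta\in(0,1/2]$, there is a random set $J$ such that*
$$\frac1n\sum_{i\notin J}y_iy_i^\top\preceq(1+3\delta)\Psi\quad\text{a.s.},\qquad E|J|\le\frac{6\,\omega^{1/6}}{\delta^2}\,n.$$

For example, suppose that $Ey_1y_1^\top\preceq I$ and $\|y_1\|^2\le cn$. Then $G=I/(c+\sqrt c)$ gives $\Psi\preceq(1+\sqrt c)^2I$. Marcus, Spielman and Srivastava [22] obtain this constant for the untrimmed sum with positive probability. When $\omega$ is small, Theorem 1 nearly attains it for a typical sample after few deletions.

**Theorem 2 (Variational formula).** *Fix $\tau$, an integer $j\ge1$ and $\delta\in(0,1)$. There is $\epsilon_0=\epsilon_0(\tau,j,\delta)>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there is $n_0=n_0(\tau,j,\delta,\epsilon)$ such that, for all $n\ge n_0$, all $p\ge j$ and all laws satisfying (U) with this $\tau$,*
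$$(1-\delta)\Lambda_j(\delta)\le\widehat\lambda_j(\epsilon)\le(1+\delta)\Lambda_j(\epsilon/2) \tag{4}$$
*with probability at least $1-2\exp(-\epsilon^2n/8)$.*

*Consequently, under (U), $\widehat\lambda_j\approx\theta_j$ if and only if $\Lambda_j\approx\theta_j$. In that case also $\widetilde\lambda_j\approx\theta_j$.*

Thus, under (U), formula (2) gives the limit of the trimmed eigenvalues whenever such a limit exists. It covers weak and strong factors, and the regimes $p\ll n$, $p\asymp n$ and $p\gg n$.

**Theorem 3 (General gap conditions).** *Assume (U), (C2) and (C3), with $\mu_H>0$. Fix $r\ge1$ and let $r<q=o(p)$. Suppose that the stable eigenvalues $\theta_r$ and $\theta_{r+1}$ exist and that $\theta_{r+1}$ is bounded. Let $\widetilde r$ be any of the eight estimators of Section 3.2. If*
$$\liminf_{n\to\infty}\frac{\theta_r}{\mu_H\kappa}>1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\theta_{r+1}}{\mu_H\kappa}<1, \tag{5}$$
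*then $\widetilde r\to r$ a.s. for every sufficiently small fixed $\epsilon>0$. If either inequality is strictly reversed, then for every sufficiently small fixed $\epsilon>0$, almost surely $\widetilde r\ne r$ infinitely often.*

The penalty function of [1] corresponds to $g(\kappa)$, and $g$ is increasing on $[1,\infty)$. Condition (5) is therefore the ratio form of the gap conditions of [1], with $\psi(\lambda_{r_0})$ and $b$ replaced by $\theta_r$ and $\theta_{r+1}$.

## 5. Examples

### 5.1. Factors with state-dependent noise

Suppose that, after a rotation,
$$x-\mu=\begin{pmatrix}f\\ \sigma\Sigma_0^{1/2}z\end{pmatrix},$$
with the following ingredients.

- The pair $(f,\sigma)\in\mathbb R^d\times[0,\infty)$ has a fixed law, with $Ef=0$, $E\|f\|^2<\infty$ and $E\sigma^2=1$. The essential supremum $\bar\sigma$ of $\sigma$ is finite.
- The vector $z$ is independent of $\sigma$, has mean zero and identity covariance, and satisfies $E[zf^\top\mid\sigma]=0$.
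- For all symmetric matrices $A_n$ of bounded norm, $(z^\top A_nz-\operatorname{tr}A_n)/n\to0$ in probability.
- $F^{\Sigma_0}\to H$ and $\|\Sigma_0\|\to\bar\lambda$.

For $0\le t<\bar\sigma^{-2}$, let $m_t$ be the mean of $f$ under the weight $(1-t\sigma^2)^{-1}$. Put
$$v(t)=E\frac{\sigma^2}{1-t\sigma^2},\qquad\Gamma(t)=E\frac{(f-m_t)(f-m_t)^\top}{1-t\sigma^2}.$$
Call $(t,\lambda)$ *admissible* if $0<t<\bar\sigma^{-2}$, $\lambda>\bar\lambda$ and $c\int s(\lambda-s)^{-1}dH(s)\le tv(t)$.

**Proposition 1.** *In this model, under (U) and (C2), all stable eigenvalues exist, and*
$$\theta_j=\inf_{(t,\lambda)\text{ admissible}}\max\{\lambda v(t),\ \lambda_j(\Gamma(t))\}, \tag{6}$$
*where $\lambda_j(\Gamma(t))=0$ for $j>d$.*

Scalar formulas of this type are known for weighted Gaussian samples [23].

### 5.2. Recovery of the classical limits

Let $\sigma\equiv1$, and write $\gamma_j=\lambda_j(\operatorname{Cov}f)$. Then $v(t)=1/(1-t)$ and $\Gamma(t)=v(t)\operatorname{Cov}f$. Admissibility means $v(t)\ge\psi(\lambda)/\lambda$. Since $\psi(\lambda)/\lambda$ is decreasing, (6) becomes
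$$\theta_j=\inf_{\lambda>\bar\lambda\vee\gamma_j}\psi(\lambda).$$
By convexity, this equals $\psi(\gamma_j)$ if $\gamma_j>\bar\lambda$ and $\psi'(\gamma_j)>0$, and it equals $b$ otherwise. The stable rank is therefore $r_0$.

### 5.3. The covariance matrix does not determine the stable rank

Let $\Sigma_0=I$ and $d=1$. Let $\sigma^2=4$ with probability $1/16$, and $\sigma^2=4/5$ otherwise. Take $f=4\xi\mathbf 1\{\sigma^2=4\}$, where $(\xi,z)$ is standard Gaussian and independent of $\sigma$. Then (U) holds and $\Sigma=I$, so $r_0=0$.

By (6), $\theta_j=\min_t\{c/t+v(t)\}$ for $j\ge2$. The unique minimizer $t_*$ satisfies $c=t_*^2v'(t_*)$ and tends to zero with $c$. Hence
$$\theta_2=v(t_*)+t_*v'(t_*)=1+\tfrac{16}5t_*+O(t_*^2),\qquad\Gamma(t_*)=1+4t_*+O(t_*^2).$$
For small $c$, it follows that $\theta_1>\theta_2$. The stable rank is one, although the covariance matrix has no spike.

### 5.4. The roles of trimming and of (U)

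Trimming cannot be omitted from Theorem 2. Independent entries with finite variance and infinite fourth moment satisfy (U), but $\limsup\lambda_1(S)=\infty$ a.s. [6].

Condition (U) cannot simply be dropped either. Let $p=n$, and let $x$ be uniform on the signed coordinate vectors of length $\sqrt n$. The choice $G=I/2$ gives $\Lambda_1(\epsilon)\le4$. For every $L$, however, a positive fraction of the coordinates is sampled at least $L$ times. Hence $\widehat\lambda_1(\epsilon)$ exceeds any given constant with high probability when $\epsilon$ is small.

## 6. Concluding discussions

Under (U), the leading sample eigenvalues that survive the deletion of a small fraction of the data are described by the single formula (2). The gap conditions keep their form, and the distribution enters them through $\theta_r$, $\theta_{r+1}$ and $\mu_H$.

The results concern i.i.d. observations and eigenvalues of fixed index. The lower bound in Theorem 2 is proved by contradiction, so it gives no numerical value of $\epsilon_0$. A data-driven choice of $\epsilon$ remains open. Theorem 3 does not cover GIC or equality in (5).

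## Appendix A. Proofs

### A.1. Lemmas

We use McDiarmid's inequality [24]. If a function of $n$ independent variables changes by at most $a$ when one variable changes, then each one-sided deviation of size $s$ from its mean has probability at most $\exp\{-2s^2/(na^2)\}$.

**Lemma 1.** *For $u\ge0$, let $N_j(u)=\min\{|J|:\lambda_j(S_{-J})\le u\}$. Each one-sided deviation of size $tn$ of $N_j(u)$ from its mean has probability at most $e^{-2nt^2}$.*

*Proof.* If one observation changes, add its index to an optimal $J$. Since $S_{-J}$ is decreasing in $J$, this shows that $N_j(u)$ changes by at most one. ∎

**Lemma 2 (Accuracy of the reweighting).** *For every data set and every $\epsilon\in(0,1/2]$,*
$$(1-\sqrt\epsilon)\,\widehat\lambda_j(\sqrt\epsilon)\le\widetilde\lambda_j(\epsilon)\le\frac1{1-\sqrt\epsilon}\,\widehat\lambda_j\Big(\frac{\epsilon^{3/2}}{2j(j+1)}\Big).$$

*Proof.* For the final weights, let $J_0=\{i:w_i<1-\sqrt\epsilon\}$. Then
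$$|J_0|\le\sqrt\epsilon\,n,\qquad(1-\sqrt\epsilon)S_{-J_0}\preceq S_w\preceq S, \tag{7}$$
which gives the first inequality.

For the second, take $J$ with $|J|\le\epsilon^{3/2}n/\{2j(j+1)\}$. We may assume that $\widetilde\lambda_j>\lambda_j(S_{-J})$. The procedure then removes the full mass $\epsilon n$, and $s_j\ge\widetilde\lambda_j$ in every round.

In a given round, choose a unit vector $v\in\operatorname{span}(v_1,\dots,v_j)$ with $v^\top S_{-J}v\le\lambda_j(S_{-J})$. Put $t_i=v^\top(x_i-\bar x_w)$ and $Y=n^{-1}\sum_{i\in J}w_it_i^2$. We have $\sum_iw_it_i=0$ and $\sum_{i\in J}w_i\le\sum_{i\notin J}w_i$. Recentering outside $J$ and applying Cauchy–Schwarz gives
$$\frac1n\sum_{i\notin J}w_it_i^2\le v^\top S_{-J}v+\frac{(\sum_{i\in J}w_it_i)^2}{n\sum_{i\notin J}w_i}\le\lambda_j(S_{-J})+Y.$$
Thus $v^\top S_wv\le\lambda_j(S_{-J})+2Y$. Cauchy–Schwarz also gives $Y\le(v^\top S_wv)\sum_{i\in J}\sum_{l\le j}h_{il}$. Since $v^\top S_wv\ge\widetilde\lambda_j$, we obtain
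$$\sum_{i\in J}h_i\ge\frac1{2j(j+1)}\Big(1-\frac{\lambda_j(S_{-J})}{\widetilde\lambda_j}\Big).$$
Because $\sum_ih_i\le1$, at least this fraction of the removed mass comes from $J$. The set $J$ carries mass at most $|J|$, so $1-\lambda_j(S_{-J})/\widetilde\lambda_j\le\sqrt\epsilon$. ∎

For the next lemma, let $z$ be an affine image of $x$, and let $z_i$ be the corresponding image of $x_i$. Put $C=Ezz^\top$ and $Z=n^{-1}\sum_iz_iz_i^\top$. For $u\in(1,2)$, $\eta\in(0,1)$ and $\zeta=u+\mathrm i\eta$, define
$$R=(\zeta-Z)^{-1},\qquad R_i=(\zeta-Z+z_iz_i^\top/n)^{-1},\qquad\bar R=ER_1,\qquad\alpha(z)=\frac1{1-z^\top\bar Rz/n}.$$
Let $\rho(z)$ be the point of the real interval $[1,u/(u-1)]$ nearest to $\alpha(z)$. Set
$$M_\zeta=E[\alpha(z)zz^\top],\qquad M=E[\rho(z)zz^\top].$$

**Lemma 3 (Resolvent estimates).** *Assume (U), $\|C\|\le2$ and $\operatorname{tr}C\le4n$. Let $J$ be a random set with $\max_iP(i\in J)\to0$. Suppose that $Z$ has at most $|J|+j$ eigenvalues above $1$. Fix $u$ and $\eta$. Then, with suprema over complex unit vectors:*

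- *(a) $\sup_{v,w}E|w^*(R-\bar R)v|\to0$;*
- *(b) $\|(\zeta-M_\zeta)\bar R-I\|\to0$;*
- *(c) $\sup_vE\big[n^{-1}\sum_{i\in J}|z_i^\top Rv|^2\big]\to0$;*
- *(d) $\limsup\{E|\alpha(z)-\rho(z)|+\|M_\zeta-M\|\}\le3\eta/(u-1)^2$.*

*Proof.* Put $\alpha_i=(1-z_i^\top R_iz_i/n)^{-1}$. The Sherman–Morrison formula gives
$$Rz_i=\alpha_iR_iz_i,\qquad R-R_i=\alpha_iR_iz_iz_i^\top R_i/n. \tag{8}$$
For $s\ge0$, the number $\zeta/(\zeta-s)$ has nonpositive imaginary part. Hence $\operatorname{Im}(\zeta/\alpha_i)\ge\eta$, and by averaging $\operatorname{Im}(\zeta/\alpha(z))\ge\eta$. Both $|\alpha_i|$ and $|\alpha(z)|$ are therefore at most $3/\eta$.

The matrix $R_i$ is independent of $z_i$ and has norm at most $1/\eta$. Applying (U) conditionally on $R_i$ shows that the variables $|z_i^\top R_iv|^2$ are uniformly integrable over $n$, $i$ and unit $v$. Together with (8), this proves (c).

By (8), the variables $Y_i=nw^*(R-R_i)v$ are uniformly integrable as well. In particular, $\|ER-\bar R\|=O(1/n)$. Let $E_i$ denote conditioning on $x_1,\dots,x_i$. Then
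$$w^*(R-ER)v=\frac1n\sum_i(E_i-E_{i-1})Y_i.$$
Truncating $Y_i$ at level $L$ bounds the $L^1$ norm of this sum by $L/\sqrt n+2E[|Y_1|\mathbf 1\{|Y_1|>L\}]$. This proves (a), and also (a) with $R_1$ in place of $R$.

Apply the latter statement conditionally on $z_1$. Since $E\|z_1\|^2\le4n$, we obtain $E|z_1^\top(R_1-\bar R)z_1|/n\to0$. Hence
$$E|\alpha_1-\alpha(z_1)|\to0. \tag{9}$$
The identity $\zeta R-I=ZR$ and (8) give $\zeta ER-I=E[\alpha_1z_1z_1^\top R_1]$. The difference $\alpha_1-\alpha(z_1)$ is bounded and tends to zero in probability. By uniform integrability, replacing $\alpha_1$ by $\alpha(z_1)$ therefore costs $o(1)$ in operator norm. The resulting expectation is $M_\zeta\bar R$, which proves (b).

Finally, let $K=(z_i^\top z_l/n)_{i,l}$ be the Gram matrix, and let $\nu$ be its spectral measure at the first coordinate vector. By (8),
$$\alpha_1=1+z_1^\top Rz_1/n=\zeta\{(\zeta-K)^{-1}\}_{11}=\int\frac{\zeta}{\zeta-s}\,d\nu(s).$$
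Exchangeability gives $E\nu((1,\infty))\le(E|J|+j)/n\to0$. For $s\in[0,1]$, the integrand lies within $\eta/(u-1)^2$ of $u/(u-s)\in[1,u/(u-1)]$. Using (9), we get
$$|\alpha(z)-\rho(z)|\le\eta/(u-1)^2+o_P(1).$$
The left side is bounded, so (U) and $\|C\|\le2$ give (d). ∎

### A.2. Proof of Theorem 1

Replacing $y_i$ by $\Psi^{-1/2}y_i$ and $G$ by $\Psi^{1/2}G\Psi^{1/2}$, we may assume that $\Psi=I$. Put $a_i=y_i/\sqrt n$ and $Q(a)=a^\top Ga$. Then $G\succeq I$, so $\|a_i\|^2\le Q(a_i)<1$. Moreover, $\omega=nE(a_1^\top a_2)^4$.

Let $\mathcal T=Ea_1^{\otimes4}$. For every deterministic matrix $A$,
$$E(a_1^\top Aa_2)^4=\langle\mathcal T,A^{\otimes4}\mathcal T\rangle\le\|A\|^4\langle\mathcal T,\mathcal T\rangle=\|A\|^4\omega/n. \tag{10}$$
If $\omega=0$, then $\mathcal T=0$ and $a_1=0$ a.s. We may therefore assume that $\omega>0$.

**Step 1: an acceptance rule.** Define
$$B_0=\frac{G^{-1}}{1-\delta},\qquad V=\frac1{1-\delta}E\frac{a_1a_1^\top}{1-Q(a_1)}+\frac\delta nI.$$
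Given $B_{i-1}\succ0$, put $P_i^s=(B_{i-1}+V+sI)^{-1}$ for $s\ge0$. Accept observation $i$ if
$$a_i^\top P_i^0a_i\le(1-\delta)Q(a_i)+\delta/2.$$
Set $B_i=B_{i-1}+V-a_ia_i^\top$ if it is accepted, and $B_i=B_{i-1}+V$ otherwise. Let $J$ be the set of rejected indices.

For accepted $i$ and every $s\ge0$,
$$1-a_i^\top P_i^sa_i\ge(1-\delta)\{1-Q(a_i)\}+\delta/2. \tag{11}$$
Hence $B_i\succ0$ for all $i$. At $i=n$, this gives
$$\sum_{i\notin J}a_ia_i^\top\preceq B_0+nV=\Big(\frac1{1-\delta}+\delta\Big)I\preceq(1+3\delta)I.$$
It remains to bound $E|J|$.

**Step 2: a matrix supermartingale.** Put $U_i^s=(B_i+sI)^{-1}$. By Sherman–Morrison,
$$U_i^s=P_i^s+X_i^s,\qquad X_i^s=\mathbf 1\{i\notin J\}\frac{P_i^sa_ia_i^\top P_i^s}{1-a_i^\top P_i^sa_i}.$$
These matrices are bounded for fixed $n$, by (11) and $V\succeq\delta I/n$. Let $E_{i-1}$ denote conditioning on $a_1,\dots,a_{i-1}$. By (11),
$$E_{i-1}X_i^s\preceq P_i^s(V-\delta I/n)P_i^s.$$
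The resolvent identity gives
$$U_{i-1}^s-P_i^s=P_i^sVP_i^s+P_i^sVU_{i-1}^sVP_i^s\succeq P_i^sVP_i^s.$$
Writing $\Delta_i^s=X_i^s-E_{i-1}X_i^s$, we conclude that
$$U_i^s\preceq U_{i-1}^s-\frac\delta n(P_i^s)^2+\Delta_i^s. \tag{12}$$

Take $s=0$, sum over $i$ and take expectations. This gives $(\delta/n)\sum_iE(P_i^0)^2\preceq G$. Since $a_i$ is independent of $P_i^0$,
$$\frac1n\sum_iE\,a_i^\top(P_i^0)^2a_i\le\frac{EQ(a_1)}\delta\le\frac1\delta. \tag{13}$$

**Step 3: counting rejections.** Now take $s=\eta>0$ in (12). We get
$$P_i^\eta\preceq U_{i-1}^\eta\preceq(1-\delta)G+\sum_{l<i}\Delta_l^\eta.$$
Also $P_i^0-P_i^\eta\preceq\eta(P_i^0)^2$. Therefore
$$a_i^\top P_i^0a_i\le(1-\delta)Q(a_i)+\eta\,a_i^\top(P_i^0)^2a_i+\xi_i,\qquad\xi_i=\sum_{l<i}a_i^\top\Delta_l^\eta a_i. \tag{14}$$

Conditionally on $a_i$, the terms of $\xi_i$ are martingale differences. For $l<i$, the objects $a_i$, $a_l$ and $P_l^\eta$ are independent, and $\|P_l^\eta\|\le1/\eta$. Thus (10) and (11) give
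$$E\xi_i^2\le\sum_{l<i}E(a_i^\top X_l^\eta a_i)^2\le\frac4{\delta^2}\sum_{l<i}E(a_i^\top P_l^\eta a_l)^4\le\frac{4\omega}{\delta^2\eta^4}.$$
A rejection requires the last two terms in (14) to sum to more than $\delta/2$. By Markov's inequality and (13),
$$\frac{E|J|}n\le\frac2\delta\Big(\frac\eta\delta+\frac{2\sqrt\omega}{\delta\eta^2}\Big).$$
The choice $\eta=\omega^{1/6}$ completes the proof. ∎

### A.3. Proof of Theorem 2

**Upper bound.** Require $\epsilon_0\le1/2$ and $\chi(\epsilon_0)\le1/2$. Take any triple $(m,G,\mathcal A)$ allowed in the definition of $\Lambda_j(\epsilon/2)$. Put $y_i=(x_i-m)\mathbf 1\{x_i\in\mathcal A\}$, so that the matrix in Theorem 1 is $\Psi=\Psi(m,G,\mathcal A)$. Since $\Psi^{-1}\preceq G$, we have $y_i^\top\Psi^{-1}y_i\le n$.

Condition on $y_2$, and let $h(x)=y_2^\top\Psi^{-1}(x-m)/\sqrt n$. Then $|h|\le\sqrt n$ on $\mathcal A$. Since $Ey_1y_1^\top\preceq\Psi$, we also have $E[h^2\mathbf 1_{\mathcal A}]\le1$, and hence $Eh^2\le2$ by (1). Splitting at $|h|=n^{1/4}$ and averaging over $y_2$ gives
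$$\omega=n^{-1}E[h^4\mathbf 1_{\mathcal A}]\le n^{-1/2}+2\tau(n^{1/4}/\sqrt2).$$
This tends to zero uniformly in the law and the triple.

Apply Theorem 1 with $\delta/3$, and also delete the observations outside $\mathcal A$. Centering at the mean of the retained observations, instead of at $m$, can only decrease the matrix. Hence, for large $n$,
$$EN_j\big((1+\delta)\lambda_j(\Psi)\big)\le3\epsilon n/4.$$
By Lemma 1, $P\{\widehat\lambda_j(\epsilon)>(1+\delta)\lambda_j(\Psi)\}\le e^{-\epsilon^2n/8}$. Letting $\lambda_j(\Psi)$ decrease to $\Lambda_j(\epsilon/2)$ proves the upper bound in (4).

**Lower bound.** We may assume that $\Lambda_j(\delta)>0$. By Lemma 1, it suffices to find $\epsilon_0>0$ such that
$$EN_j\big((1-\delta)\Lambda_j(\delta)\big)\ge2\epsilon_0n$$
for all large $n$, uniformly in the law.

Suppose that no such $\epsilon_0$ exists. After translating and rescaling, we obtain a sequence of laws, with $n\to\infty$, for which
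$$Ex=0,\qquad\Lambda_j(\delta)=\frac1{1-\delta},\qquad\epsilon_n:=\frac{EN_j(1)}n\to0.$$
Choose $J$ uniformly among the sets attaining $N_j(1)$. Then $\lambda_j(S_{-J})\le1$, and $P(i\in J)=\epsilon_n$ for every $i$. Fix $u$ with $1<u<\min\{2,1/(1-\delta)\}$. We will reach a contradiction by showing that $\Lambda_j(\delta)\le u+o(1)$.

**Step 1: the size of $\Sigma$.** If $\lambda_j>0$, consider the first $j$ standardized principal components. By the weak law for uniformly integrable arrays and (1), their sample covariance outside $J$ tends to $I_j$ in probability. Hence $\lambda_j(S_{-J})\ge(1-o_P(1))\lambda_j$. It follows that $\lambda_j\le2$ for large $n$.

We claim that also $t:=\sum_{l\ge j}\lambda_l\le3n$ for large $n$. Let $\Pi$ project off the first $j-1$ eigenvectors of $\Sigma$. Summing (1) over coordinates gives
$$t/2\le E\big[\|\Pi x\|^2\mathbf 1\{\|\Pi x\|^2\ge t/2\}\big]\le t\,\chi\big(P(\|\Pi x\|^2\ge t/2)\big).$$
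Thus $P(\|\Pi x\|^2\ge t/2)$ is bounded away from zero. Moreover, $E(x_1^\top\Pi x_2)^2\le2t$.

Suppose that $t>3n$ along a subsequence. With positive probability, the indices $1,\dots,j+1$ then lie outside $J$, and the Gram matrix of $\Pi x_1,\dots,\Pi x_{j+1}$ has all eigenvalues above $t/3$. On this event, $n^{-1}\sum_{i\notin J}\Pi x_ix_i^\top\Pi$ has $j+1$ eigenvalues above $1$. This matrix is a rank-one perturbation of $\Pi S_{-J}\Pi$, which contradicts $\lambda_j(S_{-J})\le1$. The claim follows.

**Step 2: normalization.** Let $T$ be the symmetric matrix that multiplies the $l$th eigenvector of $\Sigma$ by $(1+\lambda_l)^{-1/2}$ for $l<j$ and fixes the others. Put
$$z=\begin{pmatrix}1\\Tx\end{pmatrix},\qquad C=Ezz^\top=\operatorname{diag}(1,T\Sigma T),\qquad D=\operatorname{diag}(0,T^2).$$
For large $n$, we have $\|C\|\le2$, $\operatorname{tr}C\le4n$ and $D+C\succeq I$. The matrix $I-D$ is positive semidefinite, with norm at most one and rank at most $j$.

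Let $Z_{-J}=n^{-1}\sum_{i\notin J}z_iz_i^\top$. Unless all observations are deleted, the first diagonal entry of $D-Z_{-J}$ is negative, and its Schur complement is $T(I-S_{-J})T$. In either case,
$$D-Z_{-J}\ \text{ has at most }j\text{ negative eigenvalues.} \tag{15}$$
In particular, $Z$ has at most $|J|+j$ eigenvalues above $1$, so Lemma 3 applies.

By a diagonal argument, choose $\eta=\eta_n\to0$ so slowly that all the quantities in Lemma 3(a)–(d) tend to zero and $(\epsilon_n+1/n)/\eta^2\to0$. By the definition of $\rho$,
$$C\preceq M\preceq\frac{u}{u-1}C.$$

**Step 3: transferring (15) to $M$.** For a deterministic unit vector $a$, define $v=(\zeta-M_\zeta)a$ and $e=Rv$. Then $v=(u-M)a+o(1)$ is bounded. The matrices $\bar R$ and $M_\zeta$ are complex symmetric, so transposing Lemma 3(b) gives $\bar Rv=a+o(1)$. By Lemma 3(a),
$$w^*e=w^*a+o_P(1)\quad\text{for every bounded deterministic }w. \tag{16}$$
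We obtain four estimates:
$$e^*(u-Z)e=a^*(u-M)a+o_P(1),\qquad e^*(I-D)e=a^*(I-D)a+o_P(1),$$
$$\|e\|^2\ge2\operatorname{Re}(a^*e)-1=1+o_P(1),\qquad e^*(Z-Z_{-J})e=o_P(1).$$
The first uses $R^*(u-Z)R=(R+R^*)/2$ and (16) with $w=v$. The second uses (16) and the bounded rank of $I-D$. The third uses (16) with $w=a$, and the fourth is Lemma 3(c). Combining them yields
$$e^*(D-Z_{-J})e\le a^*(D-M)a+o_P(1). \tag{17}$$

The map $a\mapsto e$ is linear, and the approximations used above apply equally to pairs of basis vectors. Hence (17) is uniform over the unit sphere of any deterministic complex subspace of dimension $j+1$. Apply it to the subspace belonging to the $j+1$ smallest eigenvalues of $D-M$. By (15), the $(j+1)$th smallest eigenvalue must be at least $-o(1)$.

Since $I\preceq D+M$, it follows that $M\preceq u_nD$ on a subspace of codimension at most $j$, for some $u_n\to1$. Thus $u_nD-M$ has at most $j$ negative eigenvalues.

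**Step 4: constructing $m$ and $G$.** Define
$$m=\frac{E[\rho(z)x]}{E\rho(z)},\qquad M_0=T\,E[\rho(z)(x-m)(x-m)^\top]\,T.$$
Both $\|Tm\|$ and $\|M_0\|$ are bounded. Since $\rho\ge1$, we have $M_0\succeq T\Sigma T$, and therefore $T^2+M_0\succeq I$.

The first diagonal entry of $u_nD-M$ is $-E\rho(z)<0$, and its Schur complement is $u_nT^2-M_0$. Hence $M_0\preceq u_nT^2$ on a subspace of codimension at most $j-1$. On this subspace, $I\preceq(1+u_n)T^2$, and so
$$W:=uT^2-M_0\succeq\frac{u-u_n}{1+u_n}I.$$
For large $n$, the matrix $W$ therefore has at most $j-1$ eigenvalues below $(u-1)/3$. Raise these eigenvalues to $(u-1)/3$, and call the resulting matrix $G_0^{-1}$. Then $G_0\succ0$ has bounded norm, and
$$G_0^{-1}+M_0=uT^2+N, \tag{18}$$
where $N\succeq0$ has bounded norm and rank at most $j-1$. Put $G=TG_0T$.

**Step 5: identifying the weight.** Let $G_1=\operatorname{diag}(1,G_0)$. By (18), the matrix $F=G_1^{-1}-(u-M)$ has bounded rank and bounded norm. Lemma 3(b) and (d) give
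$$G_1^{-1}\bar R-I=F\bar R+\Xi_1\bar R+\Xi_2,\qquad\|\Xi_1\|+\|\Xi_2\|\to0.$$
We have $E\|F\bar Rz\|^2/n=O\{1/(n\eta^2)\}\to0$. Separating the eigenvalues above $1$ from the others gives
$$\frac{E\|\bar Rz\|^2}n\le\frac{E\operatorname{tr}(CR_1^*R_1)}n\le\frac4{(u-1)^2}+\frac{2(\epsilon_n+j/n)}{\eta^2}=O(1).$$
Consequently $E\|(\bar R-G_1)z\|^2/n\to0$. Since $\|Tm\|$ is bounded,
$$Q(x):=\frac{(x-m)^\top G(x-m)}n=\frac{z^\top\bar Rz}n+o_P(1)=1-\frac1{\rho(z)}+o_P(1).$$
The last equality uses Lemma 3(d) and $\rho\ge1$.

As $\rho$ is bounded, there is a set $\mathcal A$ with $P(x\in\mathcal A)\to1$ on which $Q<1$ and $(1-Q)^{-1}\le(1+o(1))\rho$ uniformly. By (18),
$$T\,\Psi(m,G,\mathcal A)\,T\preceq(1+o(1))(uT^2+N).$$
Since $\operatorname{rank}N<j$, this gives $\Lambda_j(\delta)\le\lambda_j(\Psi(m,G,\mathcal A))\le u+o(1)$. This is the required contradiction, and (4) is proved.

**The limit statements.** By the Borel–Cantelli lemma, (4) holds almost surely for all large $n$, for each fixed $\delta$ and $\epsilon\le\epsilon_0$. Since $\delta$ and $\epsilon$ may be taken arbitrarily small, $\widehat\lambda_j\approx\theta_j$ is equivalent to $\Lambda_j\approx\theta_j$. Lemma 2 then gives $\widetilde\lambda_j\approx\theta_j$. ∎

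### A.4. Proof of Theorem 3

Theorem 2 gives $\widetilde\lambda_r\approx\theta_r$ and $\widetilde\lambda_{r+1}\approx\theta_{r+1}$. By (3), $\lambda_{r+1}$ is bounded. Hence (C3) implies $p^{-1}\sum_{l>r}\lambda_l\to\mu_H$.

**Step 1: the noise estimate.** For $A\succeq0$, let $F_L(A)=\sum_l\min\{\lambda_l(A),L\}$. This function is increasing, and it changes by at most $kL$ under a perturbation of rank $k$.

Let $\Pi$ project off the first $r$ eigenvectors of $\Sigma$. Let $K$ be the Gram matrix of the vectors $\Pi(x_i-\mu)/\sqrt n$. Then $F_L(S)=F_L(K)+O(L)$ and $E\operatorname{tr}K=\sum_{l>r}\lambda_l$.

Form $K'$ by replacing the vectors of squared norm above $L^{1/4}$ by zero. Then
$$\operatorname{tr}K'-\operatorname{tr}(K'^2)/L\le F_L(K)\le\operatorname{tr}K.$$
Markov's inequality and (1) give $E\operatorname{tr}K'\ge\{1-\chi(O(L^{-1/4}))\}E\operatorname{tr}K$. Also $E\operatorname{tr}(K'^2)\le nL^{1/2}+\sum_{l>r}\lambda_l^2$. Applying McDiarmid's inequality to $F_L(S)$, we find that $\limsup_n|F_L(S)/p-\mu_H|$ is almost surely bounded by a deterministic quantity that vanishes as $L\to\infty$.

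By (7), the final weights satisfy
$$(1-\sqrt\epsilon)\{F_L(S)-L(\sqrt\epsilon\,n+1)\}\le F_L(S_w)\le F_L(S).$$
If $L\ge\widetilde\lambda_{r+1}$, then $\sum_{l>k}\widetilde\lambda_l=F_L(S_w)+O(qL)$ for $r\le k\le q$. Taking $L$ large and then $\epsilon$ small shows that $\widetilde\sigma_k^2\approx\mu_H$, uniformly for $r\le k\le q$.

**Step 2: the increments of the criteria.** Let $\Delta_k$ be the value of the criterion at $k-1$ minus its value at $k$. Put $u_k=\widetilde\lambda_k/\widetilde\sigma_q^2$ for PC, and $u_k=\widetilde\lambda_k/\widetilde\sigma_k^2\ge1$ for the other criteria. Direct calculation gives
$$\Delta_k=\begin{cases}(p-k+1)\ln\big(1+\frac{u_k-1}{p-k+1}\big)-\ln u_k-(1+o(1))g(\kappa)&\text{for AIC and BIC},\\[2pt]\widetilde\sigma_q^2(u_k-\kappa)/p&\text{for PC},\\[2pt]\ln\big(1+\frac{u_k}{p-k}\big)-\kappa/p&\text{for IC}.\end{cases}$$
Each expression is increasing in $u_k$ on its range. Since $\kappa=O(\ln n)$, it changes sign at $u_k=(1+o(1))\kappa$, uniformly in $k\le q$.

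By Step 1, $u_r\approx\theta_r/\mu_H$ and $u_{r+1}\approx\theta_{r+1}/\mu_H$. Moreover,
$$\frac1{u_k}\le\frac1{u_r}+\frac r{p-r}\quad(k\le r),\qquad u_k\le\frac{\widetilde\lambda_{r+1}}{\widetilde\sigma_q^2}\quad(r<k\le q).$$
Suppose that (5) holds and $\epsilon$ is small. Almost surely, for large $n$, we then have $\Delta_k>0$ for $k\le r$ and $\Delta_k<0$ for $r<k\le q$. Hence $\widetilde r=r$.

If the first inequality in (5) is strictly reversed, then $\Delta_r<0$ infinitely often. If the second is strictly reversed, then $\Delta_{r+1}>0$ infinitely often. In either case, $r$ fails to be a minimizer infinitely often. ∎

### A.5. Proof of Proposition 1

We may take $\mu=0$. Under the weight $(1-t\sigma^2)^{-1}$, the mean of $x$ is $(m_t,0)$. The weighted second moment about this mean is $\operatorname{diag}(\Gamma(t),v(t)\Sigma_0)$, and any other center gives a larger matrix. Let $\theta_j$ denote the right side of (6). It is finite and at least $\bar\lambda$.

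**Upper bound.** For an admissible pair $(t,\lambda)$, take
$$m=(m_t,0),\qquad G=\operatorname{diag}\big(\sqrt n\,I_d,\ v(t)^{-1}(\lambda-\Sigma_0)^{-1}\big).$$
Admissibility gives $(x-m)^\top G(x-m)/n\le t\sigma^2+o_P(1)$. For a suitable set $\mathcal A$ of probability tending to one, we therefore have
$$\Psi(m,G,\mathcal A)\preceq(1+o(1))\operatorname{diag}\big(\Gamma(t)+n^{-1/2}I_d,\ \lambda v(t)I\big).$$
Hence $\limsup_n\Lambda_j(\epsilon)\le\theta_j$ for every $\epsilon>0$.

**Lower bound.** Let $u>\lim_{\epsilon\to0}\liminf_n\Lambda_j(\epsilon)$. For some $\eta>0$, along a subsequence, there are triples with $P(x\in\mathcal A)\to1$ and $\lambda_j(\Psi)\le u-\eta$. Replacing $G$ by $(G^{-1}+\eta I)^{-1}$, we may assume that $\|G\|\le1/\eta$ and $\lambda_j(\Psi)\le u$.

Let $G_{22}$ be the noise block of $G$. Pass to a further subsequence along which $\operatorname{tr}(\Sigma_0G_{22})/n\to t_0$. For $m\ne0$,
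$$(x-m)^\top G(x-m)\ge x^\top Gx-\frac{(m^\top Gx)^2}{m^\top Gm},$$
and the last term has expectation at most $\|\Sigma\|/\eta$. Thus, for every choice of $m$,
$$(x-m)^\top G(x-m)/n\ge t_0\sigma^2-o_P(1).$$
In particular, $t_0\bar\sigma^2\le1$.

Fix $a\in(0,1)$ and put $t=at_0$. The last display and (1) give
$$\Psi\succeq G^{-1}+(1-o(1))\operatorname{diag}(\Gamma(t),v(t)\Sigma_0).$$
Hence $\lambda_j(\Gamma(t))\le u$ and $\bar\lambda v(t)\le u$. For $u'>u$ and large $n$, we also have
$$G^{-1}\preceq u'I-\operatorname{diag}(0,v(t)\Sigma_0)+N,$$
where $N\succeq0$ has rank less than $j$. The matrix $u'I-\operatorname{diag}(0,v(t)\Sigma_0)$ is positive definite with bounded inverse. Adding $N$ changes this inverse by a matrix of bounded norm and rank. Inverting the inequality and taking traces against $\Sigma_0$ yields
$$t_0\ge c\int\frac{s}{u'-v(t)s}\,dH(s)>0.$$
It follows that $(t,\ u'/\{av(t)\})$ is admissible, so $\theta_j\le u'/a$. Letting $a\uparrow1$ and $u'\downarrow u$ gives $\theta_j\le u$. Together with the upper bound, this proves $\Lambda_j\approx\theta_j$. ∎
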